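# A Sharp Temperature for the Uniform Validity of the Mean-Field Free Energy in the Random Orthogonal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parisi and Potters obtained the Gibbs free energy of Ising models with orthogonal couplings by resumming a high-temperature series. We ask down to which temperature their formula is right for all magnetization profiles at once. For the random orthogonal model we prove that its convex envelope equals the true Gibbs free energy, up to $o(N)$ and uniformly in the magnetizations, if and only if
$$T\ge T_*=\Big(\tfrac{\sqrt5-1}{2}\Big)^{5/2}=0.30028\ldots$$
The same equality holds, above an explicit temperature, for every orthogonally invariant ensemble with a bounded limiting spectrum and no upper outliers. The main step is a maximum principle which involves no average over the couplings. It shows that for $T\ge T_*$ the formula is a variational upper bound for any traceless symmetric orthogonal matrices that are asymptotically free from all diagonal matrices. For such matrices the formula is exact when $T\ge1$, and we construct non-random examples. For the fully frustrated hypercube, uniform validity fails at every temperature.

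---

This paper determines the temperatures at which the mean-field free energy of Parisi and Potters [1] is the true Gibbs free energy of the random orthogonal model (ROM) [2], as a function of all $N$ local magnetizations.

Take Ising spins $\sigma\in\{\pm1\}^N$ with energy $-\frac12\sigma\cdot J\sigma$ at inverse temperature $\beta=1/T$. The Gibbs free energy at magnetization $m\in[-1,1]^N$ is $-\Gamma_\beta(m)/\beta$, where
$$\Gamma_\beta(m)=\max\Big\{\mathcal S(\nu)+\frac\beta2\langle\sigma\cdot J\sigma\rangle_\nu\;:\;\langle\sigma\rangle_\nu=m\Big\}.\tag{1}$$
The maximum is over probability measures $\nu$, and $\mathcal S$ is the Shannon entropy. The prediction of [1] for $\Gamma_\beta$ is
$$\Psi_\beta(m)=\sum_i s(m_i)+\frac\beta2\,m\cdot Jm+N\,G\big(\beta(1-q)\big),\qquad q=\frac{|m|^2}{N}.\tag{2}$$
Here $s(m_i)$ is the entropy of a spin with mean $m_i$, and for orthogonal $J$
$$G(x)=\frac14\Big[\sqrt{1+4x^2}-1-\log\frac{1+\sqrt{1+4x^2}}2\Big].\tag{3}$$
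The stationary points of $\Psi_\beta$ are the solutions of the TAP equations.

The derivation of (2) leaves two things uncontrolled:

* The series is resummed and then used far outside its radius of convergence.
* In each diagram $m_i^2$ is replaced by its average $q$, although the profiles of interest are strongly correlated with $J$.

Much has been learned since. Formula (2) was rederived by the cavity method [4] and examined order by order in [5]. The free energy and the TAP equations of orthogonally invariant models were established at sufficiently high temperature in [6, 7]. The free energy was obtained for $\beta\|J\|<1/2$ in [8], where delocalized non-random matrices in zero field are also treated. A recent preprint [9] gives a variational formula for the free energy of the random models at every temperature.

These theorems concern external fields chosen independently of the couplings. They do not give $\Gamma_\beta$, because the field that produces a prescribed $m$ contains the term $-\beta Jm$. Statements uniform in $m$ are known for Gaussian couplings [10], where they rest on the Parisi formula. Also for Gaussian couplings, Belius [11] bounded $\log Z$ from above by the maximum of the TAP functional. For spherical spins, TAP variational formulas are proved in [12].

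The function $\Gamma_\beta$ is concave and $\Psi_\beta$ need not be. The proper comparison is therefore with $\widehat\Psi_\beta$, the least concave majorant of $\Psi_\beta$ on the cube.

**Theorem 1.** *Let $J$ be the coupling matrix of ROM, and put $\varphi=(\sqrt5-1)/2$ and $T_*=\varphi^{5/2}$.*

*(i) If $T\ge T_*$, then almost surely $\max_m|\Gamma_\beta(m)-\widehat\Psi_\beta(m)|=o(N)$. Equivalently,*
$$\sup_{h\in\mathbb R^N}\Big|\log\sum_\sigma e^{\frac\beta2\sigma\cdot J\sigma+h\cdot\sigma}-\max_m\big[h\cdot m+\Psi_\beta(m)\big]\Big|=o(N).\tag{4}$$

*(ii) If $T<T_*$, there are $\Delta>0$ and non-random profiles $m^*$ such that $\Gamma_\beta(m^*)\le\Psi_\beta(m^*)-\Delta N$ with probability tending to one. In particular (4) fails.*

The fields in (4) may depend on $J$ in any way. The temperature $T_*$ is the highest one at which some profile reaches the boundary of Plefka's stability condition [3]. It lies below the value $0.32$ at which the computation of [1] finds the onset of exponentially many TAP solutions.

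The new ingredient is the inequality $\Gamma_\beta\ge\Psi_\beta-o(N)$. At a minimum of $\Gamma-\Psi$, the second-order condition says that the true covariance matrix of the spins dominates the mean-field one. The two matrices have asymptotically the same trace, since $\sigma_i^2=1$. They therefore give the same energy, and the minimum cannot decrease as $\beta$ grows.

Gaining regularity at a contact point is an idea from the theory of viscosity solutions, used for spin glasses by Mourrat [13]. Here it is applied in the $N$-dimensional space of magnetizations, for one fixed matrix. The matching of diagonals is the consistency condition of [4].

Section 1 defines the models. Section 2 proves the variational bound, and Section 3 proves the opposite bound for random matrices. Section 4 shows that $T_*$ cannot be lowered. Section 5 obtains, as a by-product, the free energy of ROM with a planted crystal at all temperatures. Section 6 deals with non-random matrices. Three standard tools are collected in the appendix.

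## 1 The Model

We write $\tau=N^{-1}\mathrm{Tr}$. The symbols $\|A\|$ and $\|A\|_F$ denote the operator and Frobenius norms, and $\|A\|_2=\tau(A^TA)^{1/2}$. For a profile $m$ we put
$$V=\mathrm{diag}(1-m_i^2),\qquad v=\tau(V)=1-q .$$

### 1.1 General Spectrum

As observed in [1], formula (2) adapts to other ensembles through the function $G$, so we allow a general spectrum. We assume throughout:

**(S)** The matrices $J=J_N$ are symmetric and $\|J\|\le L$. Their spectral distribution converges to a law $\pi$, and their largest eigenvalue converges to $\lambda_+=\max\operatorname{supp}\pi$.

The function $\lambda\mapsto\int(\lambda-y)^{-1}d\pi(y)$ maps $(\lambda_+,\infty)$ decreasingly onto an interval $(0,x_+)$. Let $K$ be its inverse. The $R$-transform $R(x)=K(x)-1/x$ is analytic on $[0,x_+)$. In (2) we take $G(x)=\frac12\int_0^xR$.

For $0\le x<x_+$ put
$$y_x(\lambda)=\frac1{1+x(R(x)-\lambda)}-1 .$$
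The identity $\int(K(x)-\lambda)^{-1}d\pi=x$ and its derivative give $1-x^2R'(x)>0$ and
$$\int y_x\,d\pi=0,\qquad\int\lambda(1+y_x)\,d\pi=R(x),\qquad\int y_x^2\,d\pi=\frac{x^2R'(x)}{1-x^2R'(x)}.\tag{5}$$
In particular $R'\ge0$. Differentiation in $x$ also shows that
$$2G(x)=xR(x)-\int\log\big[1+x(R(x)-\lambda)\big]\,d\pi(\lambda).\tag{6}$$

The threshold is
$$\beta_*=\sup\big\{\beta<x_+:\ \beta\,xR'(x)<1\text{ for all }x\in[0,\beta]\big\}.\tag{7}$$
In this setting Plefka's condition reads $\beta^2R'(\beta v)\,\tau(V^2)<1$. We have $\tau(V^2)\le v$, with equality when every $m_i$ is $0$ or $\pm1$. Thus (7) asks for Plefka's condition on the whole cube.

### 1.2 Random Orthogonal Model

An *invariant ensemble* is $J=ODO^T$, where $O$ is Haar distributed on the orthogonal group and $D$ is a non-random diagonal matrix satisfying (S). ROM is the case where $N$ is even and $D$ has $N/2$ entries $+1$ and $N/2$ entries $-1$.

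For this spectrum $x_+=\infty$ and $G$ is given by (3). With $2x=\tan\theta$ one finds
$$R(x)=\tan\frac\theta2,\qquad xR'(x)=\cos\theta\,\tan\frac\theta2,\qquad x^2R'(x)=\frac{1-\cos\theta}2 .\tag{8}$$
In terms of $u=\cos\theta$, the middle expression is $u\sqrt{(1-u)/(1+u)}$. It is maximal when $u=1-u^2$, that is at $u=\varphi$, where it equals $\varphi^{5/2}$. The corresponding point $x=1/(2\sqrt\varphi)$ is smaller than $\varphi^{-5/2}$. Hence
$$\max_x\,xR'(x)=T_*,\qquad\beta_*=1/T_* .\tag{9}$$

### 1.3 Uniformly Free Couplings

The following property is a precise form of the replacement of $m_i^2$ by $q$. Write $[A]=A-\tau(A)$.

**(F)** For every sequence of diagonal matrices $V=V_N$ with entries in $[0,1]$, every $k\ge1$, and all polynomials $p_j,r_j$,
$$\tau\big([p_1(J)]\,[r_1(V)]\cdots[p_k(J)]\,[r_k(V)]\big)\to0 .$$

We then call $J$ *uniformly free*. The matrix $V$ is allowed to depend on $J$.

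By approximation, (F) extends to continuous functions. It also extends to alternating products of odd length: merge the two end factors by cyclicity, center their product, and use induction.

Invariant ensembles are almost surely uniformly free (Appendix A).

## 2 Mean-Field Free Energy as a Variational Bound

Nothing in this section is random.

**Theorem 2.** *Assume (S) and (F), and let $\beta<\beta_*$. Then $\Gamma_\beta(m)\ge\widehat\Psi_\beta(m)-o(N)$, uniformly in $m\in[-1,1]^N$.*

### 2.1 Derivatives of the Two Free Energies

Let $t\in[0,\beta]$ be a running inverse temperature. The function $\Gamma_t$ is concave and upper semicontinuous on a polytope, and hence continuous. It is also Lipschitz in $t$.

Given $m$, let $\Lambda=\{i:|m_i|<1\}$. Every measure with mean $m$ freezes the spins outside $\Lambda$. On the open face of the cube containing $m$, the function $\Gamma_t$ is therefore the Legendre transform of the log-partition function of the spins in $\Lambda$. It is smooth in $t$ and in $(m_i)_{i\in\Lambda}$.

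Let $C$ be the covariance matrix of the maximizing measure in (1). It is positive definite on $\mathbb R^\Lambda$, and $\tau(C)=v$. We have
$$\partial_t\Gamma_t=\tfrac12\,m\cdot Jm+\tfrac N2\,\tau(JC),\qquad-\nabla^2\Gamma_t=C^{-1}.\tag{10}$$
Hessians and inverses are always taken on $\mathbb R^\Lambda$, and are extended by zeros when an $N\times N$ matrix is needed. From (2),
$$\partial_t\Psi_t=\tfrac12\,m\cdot Jm+\tfrac N2\,vR(tv),\qquad-\nabla^2\Psi_t=M-\frac{2t^2R'(tv)}N\,m_\Lambda m_\Lambda^T,\tag{11}$$
where
$$M=\big(V^{-1}+tR(tv)-tJ\big)\big|_{\Lambda\times\Lambda}.\tag{12}$$

### 2.2 The Mean-Field Covariance

Property (F) gives no control over the extreme eigenvalues of $M$. The next lemma shows that a one-sided estimate needs none.

**Lemma.** *Assume (S) and (F), and let $\beta<\beta_*$. Take any sequences $t=t_N\in[0,\beta]$ and $m=m_N$ for which $M$ is positive definite. Then*
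$$\tau\big((L+J)M^{-1}\big)\ge v\big(L+R(tv)\big)-o(1).\tag{13}$$
*If moreover $M\succeq cV^{-1}$ with a fixed $c>0$, the two sides differ by $o(1)$.*

*Proof.* Passing to a subsequence, we may assume that $t\to\bar t$, $v\to\bar v$, and $\tau(V^2)$ converges. If $\bar v=0$, the first claim holds because the left side is nonnegative, and the second because $M^{-1}\preceq V/c$.

Suppose now that $\bar v>0$, and put
$$x=tv,\qquad\bar x=\bar t\bar v,\qquad X=V/v-1,\qquad Y=y_x(J).$$
By (S), the matrices $X$, $Y$ and $(1+Y)^{-1}$ have bounded norm for large $N$, and $\|Y-y_{\bar x}(J)\|\to0$. We have $\tau(X)=0$, and $\tau(Y)\to0$ by (5). Using (5) again, together with $\tau(V^2)\le v$,
$$\kappa:=\lim\tau(X^2)\,\tau(Y^2)\le\frac{1-\bar v}{\bar v}\cdot\frac{\bar x^2R'(\bar x)}{1-\bar x^2R'(\bar x)}<1.\tag{14}$$
The last inequality holds because $\bar x^2R'(\bar x)=\bar v\cdot\bar t\,\bar xR'(\bar x)<\bar v$ by (7).

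We approximate $M^{-1}$ by the factorization in Haagerup's proof of the additivity of the $R$-transform [14]. Fix $k\ge1$ and set
$$W_0=\sum_{j=0}^{k-1}(YX)^j(1+Y),\qquad W=VW_0,\qquad E=(1+Y)^{-1}(YX)^k(1+Y).$$
Since $t(R(x)-J)=-v^{-1}(1+Y)^{-1}Y$ and $V=v(1+X)$,
$$W_0+t(R(x)-J)W=(1+Y)^{-1}(1-YX)W_0=1-E .$$
The rows of $W$ outside $\Lambda$ vanish. Hence $MW$ agrees with $1-E$ on the rows in $\Lambda$, which gives $M^{-1}=W+M^{-1}E$. Substituting the transpose of this identity into its own right side, we obtain
$$M^{-1}=W+W^TE+E^TM^{-1}E .\tag{15}$$
We multiply by $L+J\succeq0$ and take the trace of each term.

*First term.* With $A=(1+Y)(L+J)$,
$$\tau\big((L+J)W\big)=v\,\tau\Big(A\,(1+X)\sum_{j<k}(YX)^j\Big).$$
Apart from $\tau(A)$, each summand has the form $\tau(A'\,XYX\cdots YX)$ with $A'=A$ or $A'=AY$. Write $A'=[A']+\tau(A')$. Both resulting traces tend to zero by (F). By (5), the first term therefore tends to $\bar v(L+R(\bar x))$.

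*Second term.* In $\|(YX)^j\|_2^2=\tau\big((XY)^j(YX)^j\big)$, split the central factor $Y^2$ into its centered part and its trace. The centered part contributes $o(1)$ by (F). Do the same with the new central factor $X^2$, and continue. This gives $\|(YX)^j\|_2^2\to\kappa^j$. Thus
$$\limsup\|E\|_2\le c'\kappa^{k/2},\qquad\limsup\|W\|_2\le c'k,$$
with $c'$ independent of $k$. By the Cauchy–Schwarz inequality, the second term is $O(k\kappa^{k/2})$ in the limit.

*Third term.* It is nonnegative. If $M\succeq cV^{-1}$, it is at most $2Lc^{-1}\|E\|_2^2$.

Both claims follow on letting $k\to\infty$. ∎

### 2.3 The Maximum Principle

*Proof of Theorem 2.* Fix $\varepsilon>0$ and consider the continuous function
$$u(t,m)=\frac1N\big[\Gamma_t(m)-\Psi_t(m)\big]+\varepsilon t$$
on $[0,\beta]\times[-1,1]^N$. Suppose that its minimum is negative for infinitely many $N$, and let $(t,m)$ be a minimum point.

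We have $\Gamma_0=\Psi_0$, and $\Gamma_t=\Psi_t$ at the corners of the cube. Hence $t>0$ and $\Lambda\ne\emptyset$.

Minimality in $t$ gives $\partial_tu\le0$. By (10) and (11) this means
$$\tau(JC)\le vR(tv)-2\varepsilon .\tag{16}$$

Minimality in $(m_i)_{i\in\Lambda}$ gives $\nabla^2\Gamma_t\succeq\nabla^2\Psi_t$. Since $R'\ge0$, it follows that $C^{-1}\preceq M$. Thus $M$ is positive definite and $C\succeq M^{-1}$. By the lemma,
$$Lv+\tau(JC)=\tau\big((L+J)C\big)\ge\tau\big((L+J)M^{-1}\big)\ge Lv+vR(tv)-o(1).$$
This contradicts (16) for large $N$.

Therefore $\Gamma_\beta\ge\Psi_\beta-\varepsilon\beta N$ on the whole cube for large $N$. As $\Gamma_\beta$ is concave, we may replace $\Psi_\beta$ by $\widehat\Psi_\beta$. ∎

## 3 The Opposite Bound

### 3.1 General Result

For invariant ensembles the reverse inequality needs no stability condition. Its proof adapts Subag's use of many nearly orthogonal replicas [10]; the statement is an analogue of the bound in [11].

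**Theorem 3.** *Let $J$ be an invariant ensemble, let $\beta<x_+$, and fix $\varepsilon,a,b>0$. For large $N$, with probability at least $1-e^{-aN}$,*
$$\Gamma_\beta(m)\le\widehat\Psi_\beta(m)+\varepsilon N\qquad\text{for all }m .$$
*On the same event, this remains true if $J$ is replaced in both (1) and (2) by any symmetric $J'$ with $\|J'-J\|_F\le b$.*

*Proof.* Fix a large integer $n$. Constants $c$ depend only on $\beta$, $L$ and $b$.

*An annealed bound.* For vectors $\xi^1,\dots,\xi^n\in\mathbb R^N$ put
$$Q_{\alpha\alpha'}=\frac{\xi^\alpha\cdot\xi^{\alpha'}}N,\qquad\omega(\xi)=\log\mathbb E\exp\Big(\frac\beta2\sum_\alpha\xi^\alpha\cdot J\xi^\alpha\Big).$$
Write the $N\times n$ matrix with columns $\xi^\alpha$ as $\sqrt N\,U_0Q^{1/2}$, where $U_0^TU_0=1$. For any $v\in[0,1]$,
$$\sum_\alpha\xi^\alpha\cdot J\xi^\alpha\le Nv\,\mathrm{Tr}(U_0^TJU_0)+NL\sqrt n\,\|Q-v\|_F .$$
Apply (B.1) to the uniformly distributed frame $O^TU_0$, with $A=1+x(R(x)-D)$ and $x=\beta v$. By (6),
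$$\omega(\xi)\le nN\big[G(\beta v)+o(1)\big]+\tfrac12\beta LN\sqrt n\,\|Q-v\|_F,\tag{17}$$
where $o(1)$ is uniform in $v$ and $\xi$.

*The good event.* Let $\bar m$ range over the grid of profiles with coordinates in $n^{-1}\mathbb Z\cap(-1,1)$. Let $p_{\bar m}$ be the product measure with mean $\bar m$. With $\xi^\alpha=\sigma^\alpha-\bar m$, define
$$\Xi(\bar m)=\Big\langle\exp\Big(\frac\beta2\sum_\alpha\xi^\alpha\cdot J\xi^\alpha-\omega(\xi)\Big)\Big\rangle_{p_{\bar m}^{\otimes n}} .$$
Then $\mathbb E\,\Xi(\bar m)=1$. By Markov's inequality, $\Xi(\bar m)\le e^{N\sqrt n}$ at every grid point, outside an event of probability at most $(2n)^Ne^{-N\sqrt n}$. For large $n$ this probability is below $e^{-aN}$. From now on we work on the good event.

*Weakly correlated measures.* Let $\nu$ be any measure, with mean $m$ and covariance $C$, and put $\gamma=\|C\|_F/N\le1$. Choose a grid point such that $d=m-\bar m$ satisfies $|d_i|\le1/n$ for all $i$. The Gibbs variational inequality for $\nu^{\otimes n}$ gives
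$$\frac\beta2\,\mathrm{Tr}\,J(C+dd^T)\le\mathrm{KL}(\nu\|p_{\bar m})+\frac1n\langle\omega\rangle_{\nu^{\otimes n}}+\frac N{\sqrt n}.\tag{18}$$
Here
$$\mathrm{KL}(\nu\|p_{\bar m})=\sum_is(m_i)-\mathcal S(\nu)+\mathrm{KL}(p_m\|p_{\bar m}),$$
and the last term is at most $\sum_id_i^2/(1-\bar m_i^2)\le N/n$.

Under $\nu^{\otimes n}$, an off-diagonal entry of $Q$ has mean square $\|C+dd^T\|_F^2/N^2\le(\gamma+n^{-2})^2$. A diagonal entry has mean $v+|d|^2/N$ and variance $4\,\bar m\cdot C\bar m/N^2\le4\gamma$, where $v=1-|m|^2/N$. Hence
$$\langle\|Q-v\|_F\rangle_{\nu^{\otimes n}}\le2n(\sqrt\gamma+n^{-2}).$$
We insert this and (17) into (18), and add $\frac\beta2m\cdot Jm$ to both sides. For large $N$ the result is
$$\mathcal S(\nu)+\frac\beta2\langle\sigma\cdot J\sigma\rangle_\nu\le\Psi_\beta(m)+cN\big(n^{-1/2}+\sqrt{n\gamma}\big).\tag{19}$$
The same inequality holds for $J'$, because $|\mathrm{Tr}(J'-J)C|\le bN\gamma$.

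*Arbitrary measures.* Let $\mu$ have mean $m$. By Appendix C, conditioning on fewer than $n^4$ spins writes $\mu$ as a mixture of measures $\nu$ for which the average of $\gamma^2$ is at most $2n^{-4}$. The entropy of $\mu$ exceeds the average entropy of the $\nu$ by at most $n^4\log2$.

Now average (19). The means of the $\nu$ average to $m$, so
$$\mathcal S(\mu)+\frac\beta2\langle\sigma\cdot J\sigma\rangle_\mu\le\widehat\Psi_\beta(m)+cNn^{-1/2}+n^4\log2 .$$
It remains to take $n$ large. ∎

### 3.2 Proof of Theorem 1(i)

Combine Theorems 2 and 3 with Appendix A and the Borel–Cantelli lemma. This proves that, *for every invariant ensemble and every $\beta<\beta_*$, almost surely*
$$\max_m|\Gamma_\beta(m)-\widehat\Psi_\beta(m)|=o(N).\tag{20}$$
For ROM the endpoint $\beta=\beta_*$ follows, because both functions are $O(N)$-Lipschitz in $\beta$.

The two terms in (4) are the Legendre transforms of $\Gamma_\beta$ and $\widehat\Psi_\beta$. This transform preserves the uniform distance between continuous concave functions on the cube. Thus (4) and (20) are equivalent. ∎

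For the Sherrington–Kirkpatrick model, $R(x)=x$ and $\beta_*=1$, so (20) covers the whole range $T>1$. That case belongs to the Gaussian theory of [10], and no novelty is claimed for it.

## 4 Failure Below $T_*$

We now prove Theorem 1(ii). The idea is to freeze most of the spins and to choose the fraction of free ones so that they become critical exactly at $\beta_*$.

Put $v=(1-\varphi)/2=\varphi^2/2$ and $r=2\lfloor vN/2\rfloor$. Let $m_i^*=0$ for $i\le r$ and $m_i^*=1$ otherwise. Denote by $J_r$ the upper left $r\times r$ block of $J$, and by $Z_r$ its partition function in zero field. The couplings between free and frozen spins average to zero in (1). The zero-field Gibbs measure has mean zero. Therefore
$$\Gamma_\beta(m^*)-\Psi_\beta(m^*)=\log Z_r-r\log2-NG(\beta r/N).\tag{21}$$

The matrix $(1+J_r)/2$ is orthogonally invariant and belongs to the real Jacobi ensemble. We use three known facts.

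* The spectral distribution of $J_r$ converges in probability to a law $\pi_v$ with support $[-2\sqrt{v(1-v)},\,2\sqrt{v(1-v)}]=[-\sqrt\varphi,\sqrt\varphi]$ [15].
* The largest eigenvalue of $J_r$ converges in probability to $\sqrt\varphi$ [16].
* Near $0$, the $R$-transform of $\pi_v$ is $R(vx)$ [17].

Let $K_v(x)=1/x+R(vx)$ for all $x>0$. With $2vx=\tan\theta$, formula (8) gives
$$vx^2K_v'(x)=\tfrac12(\varphi-\cos\theta).$$
Hence $K_v$ decreases strictly up to $x=\varphi^{-5/2}=\beta_*$ and increases strictly afterwards. Its minimum is $\varphi^{5/2}+\varphi^{3/2}=\sqrt\varphi$. By analytic continuation, $K_v$ inverts the Stieltjes transform of $\pi_v$ on $(0,\beta_*)$.

Fix $\beta_0<\beta_*<\beta$ and put $\lambda=K_v(\beta_0)>\sqrt\varphi$. Condition on the spectrum of $J_r$, on the event that it lies below $\lambda$. Apply (B.1) in dimension $r$, with one vector and with $A$ having the eigenvalues of $\beta(\lambda-J_r)$. This gives
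$$\mathbb E[Z_r\mid\text{spectrum}]\le2^r\,e^{r(\beta\lambda-1)/2}\,\det\big(\beta(\lambda-J_r)\big)^{-1/2}.$$
By Markov's inequality, $r^{-1}\log Z_r\le\log2+\frac12f(\beta)+o(1)$ with probability tending to one, where
$$f(x)=x\lambda-1-\int\log\big[x(\lambda-y)\big]\,d\pi_v(y).$$
Formula (6), applied to $\pi_v$, gives $f(\beta_0)=\int_0^{\beta_0}R(vx)\,dx$. Also $f'(x)=\lambda-1/x$. Consequently
$$\frac v2f(\beta)=G(\beta v)-\frac v2\int_{\beta_0}^\beta\big[K_v(x)-K_v(\beta_0)\big]\,dx .$$
We insert this into (21) and let $\beta_0\uparrow\beta_*$. With probability tending to one,
$$\frac1N\big[\Psi_\beta(m^*)-\Gamma_\beta(m^*)\big]\ge\frac v2\int_{\beta_*}^\beta\big[K_v(x)-\sqrt\varphi\,\big]\,dx-o(1).$$
The integral is strictly positive. ∎

## 5 Minimum of the Free Energy

Below $T_*$ the formula can still be right at particular points. Parisi and Potters considered matrices with a *crystal*, that is, a vector $\epsilon\in\{\pm1\}^N$ with $J\epsilon=\epsilon$. They noted that the maximum of $\Psi_\beta/N$ is then
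$$\psi^*=\max_{0\le q\le1}\Big[s(\sqrt q)+\frac{\beta q}2+G(\beta(1-q))\Big].\tag{22}$$
Indeed $m\cdot Jm\le Nq$, and $s(\sqrt q)$ is concave in $q$. Numerically, their maximizer jumps away from $q=0$ at $T=0.178$.

**Corollary.** *Let $J'$ be ROM with a planted crystal: $J'\epsilon=\epsilon$ for a fixed $\epsilon\in\{\pm1\}^N$, and the other eigenvectors are Haar distributed in $\epsilon^\perp$. At every temperature, its zero-field partition function satisfies $N^{-1}\log Z\to\psi^*$ almost surely.*

*Proof.* Take $J$ from ROM, with the first column of $O$ belonging to the eigenvalue $+1$. Conjugating $J$ by the reflection that exchanges this column with $\epsilon/\sqrt N$ produces $J'$, and $\|J'-J\|_F\le4$. By Theorem 3, for all $\delta,a>0$ and large $N$,
$$\mathbb P\big(\log Z>N(\psi^*+\delta)\big)\le e^{-aN}.\tag{23}$$

If $\sigma\cdot\epsilon=N\sqrt q$, then $\sigma\cdot J'\sigma=Nq+N(1-q)\rho$. Here $(1+\rho)/2$ has the Beta distribution with parameters $(N-2)/4$ and $N/4$. Since
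$$\max_\rho\Big[\frac{x\rho}2+\frac14\log(1-\rho^2)\Big]=G(x),$$
Laplace's method gives $\mathbb EZ=e^{N\psi^*+o(N)}$.

We always have $Z\le e^{N(\log2+\beta/2)}$. Together with (23) for a large $a$, this implies
$$\mathbb P\big(\log Z\ge N(\psi^*-2\delta)\big)\ge e^{-3\delta N}.$$
The quantity $N^{-1}\log Z$ is a $\beta$-Lipschitz function of the Haar matrix acting on $\epsilon^\perp$. By (A.1), its mean is therefore at least $\psi^*-O(\sqrt\delta)$, and it converges to its mean almost surely. Let $\delta\to0$. ∎

## 6 Non-Random Models

### 6.1 General Result

In this subsection $J$ is symmetric, orthogonal and traceless, so that $G$ is given by (3). If $J$ is uniformly free, Theorem 2 and continuity in $\beta$ give the variational bound for all $T\ge T_*$. At higher temperatures the maximum principle also works in the other direction.

**Theorem 4.** *Let $J$ be symmetric, orthogonal, traceless and uniformly free. If $T\ge1$, then $\max_m|\Gamma_\beta-\Psi_\beta|=o(N)$. If $T>1$, then for every field $h$ the TAP equations*
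$$\tanh^{-1}m_i+2\beta G'(\beta(1-q))\,m_i-\beta(Jm)_i=h_i$$
*have a unique solution, and the true magnetization satisfies $|\langle\sigma\rangle_h-m|^2=o(N)$ uniformly in $h$.*

*Proof.* By continuity we may assume $\beta<1$. For $t\le\beta$ we have $M\succeq V^{-1}-t\succeq(1-\beta)V^{-1}$. The first of these bounds gives
$$m_\Lambda\cdot M^{-1}m_\Lambda\le\sum_{i\in\Lambda}\frac{m_i^2(1-m_i^2)}{1-t(1-m_i^2)}\le Nv .$$
Hence $m_\Lambda m_\Lambda^T\preceq Nv\,M$. By (9), $2t^2vR'(tv)\le2T_*<1$. So (11) yields
$$-\nabla^2\Psi_t\succeq(1-2T_*)M\succeq(1-2T_*)(1-\beta).\tag{24}$$

Suppose that $N^{-1}(\Gamma_t-\Psi_t)-\varepsilon t$ has a positive maximum for infinitely many $N$. As in Section 2.3, at a maximum point
$$\tau(JC)\ge vR(tv)+2\varepsilon,\qquad C\preceq(-\nabla^2\Psi_t)^{-1}.$$
By (11) and (24), the last matrix differs from $M^{-1}$ by a matrix of rank at most one and bounded norm. The second part of the lemma then gives $\tau((1+J)C)\le v(1+R(tv))+o(1)$, which is a contradiction. Together with Theorem 2, this proves the first claim.

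By (24), $h\cdot m+\Psi_\beta(m)$ is strongly concave. Its maximizer is interior, because $s'$ diverges at $\pm1$, and it is the only TAP solution. The vector $\langle\sigma\rangle_h$ maximizes $h\cdot m+\Gamma_\beta(m)$, so it maximizes $h\cdot m+\Psi_\beta(m)$ up to $o(N)$. Strong concavity gives the second claim. ∎

### 6.2 Fully Frustrated Model

Orthogonality and large connectivity cannot replace (F). On the fully frustrated hypercube, take $m_i=1$ on the odd sites and $m_i=0$ on the even ones. The free spins are not coupled to each other, so $\mathrm{Tr}\,JC=0$ for every measure with this mean. Hence, at every temperature,
$$\Psi_\beta(m)-\Gamma_\beta(m)=NG(\beta/2)>0 .$$

### 6.3 An Explicit Uniformly Free Model

We start from the bipartite Ramanujan graphs of degree $14$ constructed in [18]. Their girth tends to infinity with the number $N$ of vertices, and their second largest eigenvalue is at most $2\sqrt{13}$.

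By König's theorem the edges split into $14$ perfect matchings, or colors, with permutation matrices $P_0,\dots,P_{13}$. Let $\Sigma$ be the diagonal matrix equal to $+1$ on one side of the graph and $-1$ on the other. It anticommutes with each $P_j$, so $B_j=(P_j+\Sigma)/\sqrt2$ is orthogonal. With $\ell=\lfloor\sqrt{\text{girth}}\rfloor$, define
$$U=\big(B_1B_2\cdots B_{11}\,P_{12}P_{13}\big)^\ell,\qquad J=UP_0U^T .\tag{25}$$

**Proposition.** *The matrices (25) are symmetric, orthogonal, traceless and uniformly free.*

*Proof.* Only the last property needs an argument. Centered functions of $J$ are multiples of $J$. So it suffices to show that, for bounded traceless diagonal matrices $D_1,\dots,D_k$,
$$\tau(D_1J\cdots D_kJ)=\tau(A_1P_0\cdots A_kP_0)\to0,\qquad A_i=U^TD_iU .$$

We first show that the diagonal of $A_i$ is small. Expand $U$ by choosing $P_j$ or $\Sigma$ in each factor $B_j$. The $2^{11\ell}$ terms follow distinct non-backtracking color sequences of length at most $13\ell$. For large $N$, the girth exceeds $26\ell$, and these terms have disjoint supports. The matrix of squared entries of $U$ is then
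$$\big(U_{xy}^2\big)=\big(\Pi_1\cdots\Pi_{11}P_{12}P_{13}\big)^\ell,\qquad\Pi_j=\tfrac12(1+P_j).\tag{26}$$

Let $f$ be a unit vector with zero sum. Put $f_0=f$, $f_j=\Pi_jf_{j-1}$, and $\eta=1-|f_{11}|^2$. The $\Pi_j$ are orthogonal projections, so $\eta=\sum_j|f_j-f_{j-1}|^2$ and
$$|f-\Pi_jf|^2\le|f-f_j|^2\le11\eta .$$
On the other hand, deleting three colors changes the adjacency matrix by at most $3$ in norm. Hence
$$\sum_{j=1}^{11}|f-\Pi_jf|^2=\frac12\Big(11-\sum_{j=1}^{11}f\cdot P_jf\Big)\ge4-\sqrt{13}>0 .$$
Thus $\eta\ge(4-\sqrt{13})/121$, and on vectors with zero sum the transpose of (26) has norm tending to zero. This transpose maps the diagonal of $D_i$ to that of $A_i$. Deleting the diagonals of all the $A_i$ therefore changes the trace by $o(1)$.

An off-diagonal entry $(A_i)_{xy}$ vanishes unless $x$ and $y$ are joined by a path of length at most $26\ell$ that avoids the color $0$. A nonzero term in the remaining trace would give a closed walk in which $k$ such nontrivial paths alternate with edges of color $0$. This walk is non-backtracking and has length at most $k(26\ell+1)$. For large $N$ that is less than the girth, so no such term exists. ∎

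Table 1 places these results next to the temperatures computed in [1].

| Temperature | Comments |
|---|---|
| $T\ge1$ | Formula (2) is uniformly exact for all traceless, uniformly free orthogonal couplings |
| $0.32$ | Onset of exponentially many TAP solutions (numerical, from [1]) |
| $T\ge T_*=0.30028$ | Formula (2) is a variational bound for those couplings, and its envelope is uniformly exact for ROM |
| $T<T_*$ | Uniform exactness fails for ROM |
| $0.178$ | Transition in (22) (numerical, from [1]); (22) is exact for ROM with a planted crystal |

*Table 1: Ranges of validity of the mean-field free energy.*

Two questions are left open. For non-random uniformly free matrices, only one of the two inequalities is proved in the range $T_*\le T<1$. For ROM below $T_*$, the set of profiles on which the formula survives has not been determined.

## Appendix

**A. Invariant ensembles are uniformly free.** Changing the sign of a column of $O$ does not change $J$, so we may take $O\in SO(N)$. If $F$ is $\mathcal L$-Lipschitz on $SO(N)$ for the Frobenius norm, then [20]
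$$\mathbb P\big(|F-\mathbb EF|\ge\delta\big)\le2e^{-c\,(N-2)\delta^2/\mathcal L^2},\tag{A.1}$$
with a universal constant $c>0$.

Fix monomials $p_j,r_j$, and call the trace in (F) $F(O,V)$. Haar-rotated matrices are asymptotically free from non-random ones [19]. So $\mathbb EF(O,V_N)\to0$ for every non-random sequence $V_N$ whose spectral distribution converges. By passing to subsequences, the convergence is uniform in $V$.

As a function of $O$, the trace is $O(N^{-1/2})$-Lipschitz. A deviation $\delta$ therefore has probability at most $2e^{-c'\delta^2N^2}$. As a function of $V$, the trace is $O(1)$-Lipschitz in operator norm. It is thus enough to control a grid of at most $(1+1/\delta)^N$ matrices.

A union bound and the Borel–Cantelli lemma give $\sup_V|F(O,V)|\to0$ almost surely. There are only countably many choices of monomials. A similar net argument appears in [21].

**B. A bound on spherical integrals.** Let $A$ be a positive definite $N\times N$ matrix, and let $U$ be a uniformly distributed $N\times n$ matrix with orthonormal columns. Then
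$$\mathbb E\exp\Big(\frac N2\mathrm{Tr}(1-U^TAU)\Big)\le\mathbb E\det(U^TAU)^{-N/2}=(\det A)^{-n/2}.\tag{B.1}$$
The inequality is $1-y\le-\log y$, applied to the eigenvalues of $U^TAU$.

The equality is classical [22]. The integral of $\exp(-\frac12\mathrm{Tr}\,X^TAX)$ over $N\times n$ matrices is a constant times $(\det A)^{-n/2}$. In polar coordinates $X=US^{1/2}$, the integral over $S$ is a Wishart integral, equal to a constant times $\det(U^TAU)^{-N/2}$. The case $A=1$ fixes the constants.

**C. Conditioning on a few spins** [23]. Let $\mu$ be a measure on $\{\pm1\}^N$, and let $j,i_1,\dots,i_k$ be independent uniform sites. By the chain rule for mutual information,
$$\sum_{l=1}^kI\big(\sigma_j;\sigma_{i_l}\mid\sigma_{i_1},\dots,\sigma_{i_{l-1}}\big)\le\log2 .$$
By Pinsker's inequality, the squared covariance of two spins is at most twice their mutual information. So there is a set of fewer than $k$ sites such that, after conditioning on their spins, the average of $\|C\|_F^2/N^2$ is at most $2k^{-1}\log2$.
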